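# Large-scale sequential multiple testing with a fixed boundary: false discovery and nondiscovery rates of the gap rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap rule tests $m$ hypotheses on sequential data by stopping when the $K$th and $(K+1)$th largest log-likelihood ratios differ by at least $c$. The boundary known to control its false discovery rate (FDR) and false nondiscovery rate (FNR) is of order $\log m$. Roy, De and Bhandari (2023) showed that the resulting sample size diverges with $m$, whereas their rule with adaptive boundaries stops in bounded time. We ask whether a fixed boundary has to be so costly. When the log-likelihood ratio has a log-concave density, it does not. We prove that the gap multiplied by the number of misclassified pairs is stochastically smaller than a standard exponential variable, for all $m$ and $K$. When signals and nulls both occur in positive proportion, this yields an explicit boundary of order $1/m$ with finite-sample control of both error rates and bounded expected sample size. We show that this order is exact and find the limit law of the stopping time. For weak Gaussian signals, the calibrated gap rule with a suitable $K$ has asymptotic efficiency one relative to the adaptive oracle rule. For lattice data the answer is reversed: when $K$ is the number of signals, every positive boundary needs at least order $\log m$ observations.

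## 1 Introduction

Many experiments record thousands of variables on each sampling unit and recruit the units one after another. Each variable carries a hypothesis, and sampling ends for all of them at once. The aim is to stop early while keeping the FDR (Benjamini and Hochberg, 1995) and the FNR (Genovese and Wasserman, 2002) below given levels $\alpha$ and $\beta$.

When the number $K$ of signals among the $m$ streams is known, the standard procedure is the gap rule of Song and Fellouris (2017). It waits until the $K$ largest log-likelihood ratios lead the rest by $c$. The same stopping rule appears in binomial subset selection (Levin and Robbins, 1981; Leu and Levin, 2008). Song and Fellouris bounded the probability of any error by $K(m-K)e^{-c}$. He and Bartroff (2021) deduced that

$$c=\log\frac{K(m-K)}{\alpha\wedge\beta}\tag{1}$$

controls FDR and FNR, and proved first-order optimality as $\alpha,\beta\to0$ with $m=o(|\log(\alpha\wedge\beta)|^{1/4})$. Liu and Song (2026) developed a second-order theory for fixed $m$. We know of no boundary of smaller order than (1) that has been proved valid for large $m$.

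Roy, De and Bhandari (2023) studied the opposite regime, with fixed levels and $m\to\infty$. Building on Sun and Cai (2007), they proposed a local fdr rule with adaptive boundaries whose stopping time tends to a constant $n_0$. They also proved that the stopping time of the gap rule with boundary (1) diverges. A gap rule with $c$ calibrated by simulation was left without theory. In their Table 1, its sample size nearly levels off with $m$ in the three continuous examples but keeps growing in the discrete one. This raises our question: *what are the true error rates of the gap rule for large $m$, and what does a fixed boundary really lose against adaptive ones?*

Our contributions are as follows.

I. We prove a sharp inequality between the gap and the number of mistakes, free of $m$ and $K$.

II. We derive an explicit boundary of order $1/m$ with finite-sample control of FDR and FNR. When $K$ and $m-K$ are of order $m$, we show that this order is exact and remove all dependence on $m$ from the bound of Song and Fellouris.

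III. We find the limit law of the stopping time. The gap rule comes within a constant of $n_0$ for comparable levels, and it can be made fully efficient for weak Gaussian signals.

IV. We show that for lattice data no choice of $c$ prevents divergence.

The work closest to I is on fixed-sample rank verification (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Sood, 2025). There a large gap certifies, without a multiplicity correction, that the selected populations are the best. Those results concern the smallest difference between a selected and an unselected parameter, whereas we need to count mistakes when the gap is tiny. We take from Hung and Fithian the class of models in Section 3 and the use of majorization to compare densities.

Section 2 describes the model and Section 3 states the inequality. Section 4 treats the gap rule, Section 5 compares it with the oracle rule, and Section 6 sets the formulas beside published simulations. Proofs are in Appendices A–G.

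## 2 Model Description

We observe independent streams $X_1^i,X_2^i,\dots$ for $i\in[m]=\{1,\dots,m\}$. Stream $i$ is i.i.d. with density $f_{\theta_i}$, where $\theta_i=0$ for a null and $\theta_i=1$ for a signal. The laws $f_0$ and $f_1$ are known, distinct and mutually absolutely continuous. There are $m_1$ signals and $m_0=m-m_1$ nulls.

The vector $\boldsymbol\theta$ is fixed unless we refer to the *two group model*. In that model the $\theta_i$ are i.i.d. Bernoulli$(\pi_1)$, with $\pi_0=1-\pi_1\in(0,1)$, and expectations also average over $\boldsymbol\theta$.

Let $\Lambda_n^i=\sum_{k\le n}\log(f_1/f_0)(X_k^i)$ and $\boldsymbol\Lambda_n=(\Lambda_n^1,\dots,\Lambda_n^m)$, and let $\mathcal F_n$ be generated by the data up to time $n$. For a single stream we write $\Lambda_n$, with law $P_0$ or $P_1$.

Fix $K\in[m-1]$. For $y\in\mathbb R^m$ with ordered coordinates $y^{(1)}\ge\dots\ge y^{(m)}$, let $D(y)$ be the set of indices of the $K$ largest and let $G(y)=y^{(K)}-y^{(K+1)}$. Put $G_n=G(\boldsymbol\Lambda_n)$. The gap rule with boundary $c>0$ stops at

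$$T_c=\inf\{n\ge1:G_n\ge c\}$$

and rejects the hypotheses in $D(\boldsymbol\Lambda_{T_c})$. The classical choice is $K=m_1$, but we allow any $K$.

Let $V_n$ count the nulls in $D(\boldsymbol\Lambda_n)$ and $W_n$ the signals outside it. We call $U_n=V_n\wedge W_n$ the number of misclassified pairs. Then

$$V_n=U_n+(K-m_1)^+,\qquad W_n=U_n+(m_1-K)^+.\tag{2}$$

We write $V,W,U$ for the values at time $T_c$, so that $FDR=E(V/K)$ and $FNR=E\{W/(m-K)\}$. If $K=m_1$ is used in the two group model and $m_1\in\{0,m\}$, the rule stops at time 1 and makes no error.

**Assumption 1.** Under $P_0$, $\Lambda_1$ has a log-concave Lebesgue density.

This covers normal means and exponential rates, which are Examples 1 and 2 of Roy et al. It covers their Example 3, normal variances, if observations are taken in pairs.

Let $p_{j,n}$ be the density of $\Lambda_n$ under $P_j$. Convolution preserves log-concavity and $p_{1,n}(y)=e^yp_{0,n}(y)$, so all these densities are log-concave. Put $M=\max_j\sup_y p_{j,1}(y)<\infty$.

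**Lemma 1.** Under Assumption 1, $ET_c<\infty$ for every $c$, $K$ and $\boldsymbol\theta$. If $Mc<1$, then $P(T_c>n)\le\{1-(1-Mc)^m\}^n$ for all $n$.

The proof is in Appendix G. A boundary of order $1/m$ therefore gives a bounded expected sample size. The issue is whether so small a boundary can control the errors.

## 3 A gap inequality for the general set up

A vector $y$ majorizes $y'$ if their coordinates have the same total and, for each $k$, the $k$ largest coordinates of $y$ sum to at least those of $y'$. A function $g$ is Schur-concave if then $g(y)\le g(y')$. Symmetric log-concave functions are Schur-concave.

In this section $\boldsymbol\theta\in\mathbb R^m$ is arbitrary. Let $A$ be a set of $K$ indices with the largest $\theta_i$, and let $\mathbf 1_A$ be its indicator vector. For a set $B$ of $K$ indices define

$$L(B)=\sum_{i\in A}\theta_i-\sum_{i\in B}\theta_i\ \ge0 .$$

**Theorem 1.** Let $\mathbf Y$ have Lebesgue density $e^{\boldsymbol\theta\cdot y}g(y)$ on $\mathbb R^m$, with $g$ Schur-concave.

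(a) For every $c\ge0$ and every set $B$ of $K$ indices,

$$P\{D(\mathbf Y)=B,\ G(\mathbf Y)\ge c\}\le e^{-cL(B)}\,P\{D(\mathbf Y-c\mathbf 1_A)=B\}.$$

(b) For every $u>0$,

$$P\{G(\mathbf Y)\,L(D(\mathbf Y))\ge u\}\le e^{-u}.$$

The proof is in Appendix A.

**Discussion.** Under Assumption 1, $\boldsymbol\Lambda_n$ has density $e^{\boldsymbol\theta\cdot y}\prod_ip_{0,n}(y_i)$, and $L(D(\boldsymbol\Lambda_n))=U_n$. Hence, for all $m$, $K$, $n$ and $\boldsymbol\theta\in\{0,1\}^m$,

$$P(G_nU_n\ge u)\le e^{-u}.\tag{3}$$

For example, with $K=m_1$ and a fixed sample size, $3/G_n$ is a 95% upper confidence bound for the number of false discoveries. Section 4.3 shows that (3) cannot be improved for any $u$.

## 4 The gap rule for a large number of hypotheses

### 4.1 An explicit boundary

Let $b=-2\log\int\sqrt{f_0f_1}\in(0,\infty)$.

**Theorem 2.** Suppose Assumption 1 holds. For all $m$, $K$, $\boldsymbol\theta$, $c>0$ and $0<u\le m/2$,

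$$E\big[e^{cU};\,U\ge u\big]\le\frac{1+c/2+2\log\{m/(2u)\}}{b}.\tag{4}$$

Given $0<v\le m/2$, let $\ell$ be the smallest number in $[1,\infty)$ such that

$$be^{\ell}\ge1+\frac{1+\ell}{2v}+2\log\frac mv .$$

Then the boundary $c(v)=(1+\ell)/v$ gives $EU\le v$.

The proof is in Appendix B. Together with (2) and Lemma 1, the theorem gives the following.

**Corollary 1.** Under Assumption 1, the boundary $c(v)$ gives $FDR\le\alpha$ and $FNR\le\beta$ in each of these cases.

(a) The vector $\boldsymbol\theta$ is fixed, $K=m_1$ and $v=\alpha m_1\wedge\beta m_0$.

(b) The two group model holds, $K$ is nonrandom, and
$$v=\{\alpha K-E(K-m_1)^+\}\wedge\{\beta(m-K)-E(m_1-K)^+\}>0.$$

If $\liminf_{m\to\infty}v/m>0$, then $c(v)=O(1/m)$ and $ET_{c(v)}=O(1)$.

**Discussion.** Take $f_0=N(0,1)$, $f_1=N(0.25,1)$, $K=m_1=m/5$, $\alpha=0.05$ and $\beta=0.1$. For $m=1000$, boundary (1) is $15.0$ and $c(v)\approx0.75$. For $m=10000$ the two values are $19.6$ and $0.075$. Case (b) does not require the number of signals. It uses only $f_0$, $f_1$ and $\pi_1$, as the oracle rule of Roy et al. does.

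### 4.2 Exact order of the error rates

**Assumption 2.** $K=m_1$ and $\eta\le m_1/m\le1-\eta$, for a fixed $\eta>0$.

Let $J=-\log\min_{0\le s\le1}\int f_0^{1-s}f_1^s$ be the Chernoff information, and put

$$a_n=e^{-Jn}/\sqrt n,\qquad \nu(y)=\min\{n\ge1:ya_n\le1\}.$$

Thus $\nu(y)=J^{-1}(\log y-\tfrac12\log\log y)+O(1)$ as $y\to\infty$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $f_0$, $f_1$ and $\eta$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) For every $c>0$,
$$EV\le C\,\frac{1+c}{e^c-1}\le\frac{2C}{c}.$$

(b) For $0<c\le c_0$, with constants depending also on $c_0$,
$$1+EV\ge C^{-1}\min(m,1/c),\qquad E|T_c-\nu(mc)|\le C .$$

The proof is in Appendix C.

**Discussion.** Since $P(V\ge1)\le EV$, part (a) shows that even the familywise error rate is controlled by a boundary that does not depend on $m$. For small $c$ and large $m$, both FDR and FNR have exact order $\min\{1,1/(mc)\}$. So the smallest valid boundary has order $1/\{m(\alpha\wedge\beta)\}$ whenever $\alpha\wedge\beta$ lies between $1/m$ and a small constant.

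### 4.3 The limit law

Let $h_n=\pi_0p_{0,n}+\pi_1p_{1,n}$. Its support is an interval, in whose interior it is positive and continuous. For $r\in(0,1)$ define $q_n$, $\lambda_n$ and $\epsilon_n$ by

$$\int_{q_n}^\infty h_n=r,\qquad\lambda_n=h_n(q_n),\qquad\epsilon_n=\pi_0P_0(\Lambda_n>q_n).$$

For $x\ge0$, let $\tau_x$ be a positive integer random variable with

$$P(\tau_x>n)=\prod_{k=1}^n\big(1-e^{-x\lambda_k}\big).$$

**Theorem 4.** Suppose Assumption 1 holds. Let $m\to\infty$ with $m_1/m\to\pi_1\in(0,1)$, $K/m\to r\in(0,1)$ and $mc\to x\in[0,\infty)$. Then $T_c\to\tau_x$ in distribution, and

$$ET_c\to E\tau_x,\qquad FDR\to\frac{E\epsilon_{\tau_x}}{r},\qquad FNR\to\frac{E\epsilon_{\tau_x}+\pi_1-r}{1-r}.$$

The same limits hold in the two group model with $K=\lfloor rm\rfloor$, or with $K=m_1$ and $r=\pi_1$.

The proof is in Appendix D.

**Discussion.** That a single central spacing is asymptotically exponential is classical (see Pyke, 1965). The proof shows that $mG_n$ has this limit conditionally on the past. The gap rule thus becomes a fixed-sample test with a randomized sample size.

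The theorem also shows that (3) is sharp. Take $f_0=N(0,1)$, $f_1=N(2z,1)$ and $r=\pi_1=1/2$. Since $U_1/m\to\epsilon_1$ in probability, $P(G_1U_1\ge u)\to e^{-u\lambda_1/\epsilon_1}$. Here $\lambda_1/\epsilon_1=\phi(z)/[z\{1-\Phi(z)\}]$, which tends to 1 as $z\to\infty$.

### 4.4 Discrete data

**Theorem 5.** Suppose Assumption 2 holds and $\Lambda_1$ takes values in a lattice $a+d\mathbb Z$, where $d>0$ is its span. Then $E|T_c-\nu(m)|\le C$ for $0<c\le d$. Consequently $ET_c\ge\nu(m)-C$ for every $c>0$.

The proof is in Appendix E. The cause is ties: the gap stays at zero until only a bounded number of streams are misclassified.

## 5 Comparison with existing competitor

Consider the two group model with $\alpha<\pi_0$ and $\beta<\pi_1$. The oracle rule of Roy et al. stops once the ordered local fdrs can be split so that the posterior false discovery and nondiscovery proportions are at most $\alpha$ and $\beta$. Their Corollary 3 identifies the limit $n_0$ of its stopping time. Under Assumption 1 their constant can be written as

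$$n_0=\min\big\{n:\ P(\theta_1=0\mid\Lambda_n^1>y)<\alpha\ \text{ and }\ P(\theta_1=1\mid\Lambda_n^1\le y)<\beta\ \text{ for some }y\big\}.\tag{5}$$

Only this definition is used below. The first comparison holds for finite $m$, uniformly in the levels.

**Corollary 2.** Suppose Assumptions 1 and 2 hold, $\eta\le\pi_1\le1-\eta$ and $m\ge1/(\alpha\wedge\beta)$. There is $C_0=C_0(f_0,f_1,\eta)$ such that $c=C_0/\{m(\alpha\wedge\beta)\}$ gives $FDR\le\alpha$, $FNR\le\beta$ and

$$ET_c\le n_0+J^{-1}|\log(\alpha/\beta)|+C .$$

The second comparison gives the exact efficiency for weak Gaussian signals. Write $z(p)=\Phi^{-1}(1-p)$ and

$$\gamma_r=\alpha r\wedge\{\beta(1-r)+r-\pi_1\},\qquad r^*=\frac{\pi_1-\beta}{1-\alpha-\beta}.$$

Call $r\in(0,1)$ feasible if $\gamma_r>(r-\pi_1)^+$. Both $\pi_1$ and $r^*$ are feasible. For feasible $r$ put

$$t_r=\Big\{z\Big(\frac{\gamma_r}{\pi_0}\Big)+z\Big(\frac{\gamma_r+\pi_1-r}{\pi_1}\Big)\Big\}^2 .$$

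**Theorem 6.** Consider the two group model with $f_0=N(0,1)$ and $f_1=N(\mu,1)$. Let $K=\lfloor rm\rfloor$ with $r$ feasible, or let $K=m_1$ and $r=\pi_1$. Define the average sample number of the calibrated gap rule by

$$ASN_m=\inf\{ET_c:\ c>0,\ FDR\le\alpha,\ FNR\le\beta\}.$$

Then

$$\lim_{\mu\to0}\limsup_{m\to\infty}\big|\mu^2ASN_m-t_r\big|=0,\qquad\lim_{\mu\to0}\mu^2n_0=t_{r^*}.$$

In particular, for $K=\lfloor r^*m\rfloor$ the efficiency $n_0/ASN_m$ tends to one in this iterated limit.

Both results are proved in Appendix F.

**Discussion.** In this limit the whole advantage of the oracle rule over the classical calibrated gap rule comes from the number of rejections. With $K=m_1$ we have $V=W$, so only one of the two error budgets can be used up unless $\alpha\pi_1=\beta\pi_0$. Measuring the gap at rank $r^*m$ uses both.

Full efficiency is claimed for the calibrated boundary, not for the explicit boundary of Theorem 2. We do not treat the data-driven setting, in which the densities are estimated.

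## 6 Numerical Study

We ran no new simulations. The table sets the limiting formulas of Theorem 6 beside the values reported by Roy et al. (Table 1, Example 1) for $m=1000$, $\mu=0.25$, $\alpha=0.05$ and $\beta=0.1$. Their gap rules use $K=m_1$.

| $\pi_1$ | $t_{r^*}/\mu^2$ | Oracle, reported | $t_{\pi_1}/\mu^2$ | Calibrated gap, reported | Boundary (1), reported |
|---|---|---|---|---|---|
| 0.2 | 107.1 | 110.2 | 241.6 | 252.4 | 957.4 |
| 0.8 | 128.5 | 130.4 | 168.1 | 176.9 | 972.2 |

In their discrete Example 4 with $\pi_1=0.2$, the calibrated gap rule takes 75.9, 104.9 and 134.2 observations for $m=100$, $500$ and $1000$, while the oracle stays near 41.6. Theorem 5 shows that this growth continues without bound.

## Appendix A. Proof of Theorem 1

Let $\Gamma_B=\{y:\min_{i\in B}y_i>\max_{j\notin B}y_j\}$. Up to null sets, the $\Gamma_B$ partition $\mathbb R^m$, and

$$\{y:D(y)=B,\ G(y)\ge c\}=\Gamma_B+c\mathbf 1_B.\tag{6}$$

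(a) Fix $y\in\Gamma_B$. Adding $c\mathbf 1_B$ raises the sum of the $k$ largest coordinates by exactly $c\min(k,K)$. Adding $c\mathbf 1_A$ raises it by at most that amount, with equality for $k=m$. So $y+c\mathbf 1_B$ majorizes $y+c\mathbf 1_A$, and the density $p$ of $\mathbf Y$ satisfies

$$p(y+c\mathbf 1_B)\le e^{-cL(B)}p(y+c\mathbf 1_A).$$

Integrate over $\Gamma_B$ and use (6).

(b) For $B$ with $L(B)>0$, put $c_B=u/L(B)$ and $E_B=\{\mathbf Y-c_B\mathbf 1_A\in\Gamma_B\}$. By (a), the probability in question is at most $e^{-u}\sum_BP(E_B)$. It suffices to show that the $E_B$ are disjoint.

Suppose $E_B$ and $E_{B'}$ both occur, with $B\ne B'$ and $c_B\le c_{B'}$. Take any $j\in B\setminus B'$ and $i\in B'\setminus B$, and let $\xi=\mathbf 1_A(j)-\mathbf 1_A(i)$. Then

$$c_B\,\xi<Y_j-Y_i<c_{B'}\,\xi .$$

This forces $c_B<c_{B'}$ and $\xi=1$, so $\theta_j\ge\theta_i$. This holds for all such pairs, and $|B\setminus B'|=|B'\setminus B|$. Hence $L(B)\le L(B')$, that is, $c_B\ge c_{B'}$. This is a contradiction. ∎

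## Appendix B. Proof of Theorem 2

Put $U_n^c=L(D(\boldsymbol\Lambda_n-c\mathbf 1_A))$. For any function $\varphi\ge0$, Theorem 1(a) gives

$$E[\varphi(U_n);\,G_n\ge c]\le E\big[\varphi(U_n^c)e^{-cU_n^c}\big].\tag{7}$$

Since $T_c<\infty$ almost surely and $\{T_c=n\}\subseteq\{G_n\ge c\}$, it follows that

$$E\varphi(U)\le\sum_{n\ge1}E\big[\varphi(U_n^c)e^{-cU_n^c}\big].\tag{8}$$

Thus the left side of (4) is at most $\sum_nP(U_n^c\ge u)$.

If $U_n^c\ge u$, then $D(\boldsymbol\Lambda_n-c\mathbf 1_A)$ contains at least $u$ nulls and omits at least $u$ signals. So at least $u^2$ pairs of a null $i$ and a signal $j$ satisfy $\Lambda_n^i-\Lambda_n^j\ge-c$. For a given pair, this has probability at most

$$e^{c/2}\,E_0e^{\Lambda_n/2}\,E_1e^{-\Lambda_n/2}=e^{c/2-bn}.$$

There are at most $m^2/4$ pairs. With $H=e^{c/2}m^2/(4u^2)\ge1$, Markov's inequality yields

$$\sum_{n\ge1}P(U_n^c\ge u)\le\int_0^\infty\min(1,He^{-bt})\,dt=\frac{1+\log H}{b},$$

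which is (4).

Now take $c=c(v)$ and $u=\ell/c\in[v/2,v)$. By the choice of $\ell$, the right side of (4) is at most $e^\ell=e^{cu}$. Therefore

$$EU\le u+c^{-1}E\big[e^{c(U-u)};\,U\ge u\big]\le\frac{\ell+1}{c}=v.\qquad∎$$

## Appendix C. Proof of Theorem 3

We need the following standard estimates, of the type due to Bahadur and Ranga Rao (1960). They are proved in Appendix G.

**Lemma 2.** The minimum defining $J$ is attained at some $s\in(0,1)$, and $J>0$. For all $n\ge1$ and $y\in\mathbb R$:

(i) $P_0(\Lambda_n>y)\le Ca_ne^{-sy}$ and $P_1(\Lambda_n\le y)\le Ca_ne^{(1-s)y}$;

(ii) $P_0(\Lambda_n>0)\ge a_n/C$ and $P_1(\Lambda_n\le0)\ge a_n/C$;

(iii) under Assumption 1, $p_{j,n}(y)\le Ca_ne^{|y|}$ for $j=0,1$.

Parts (i) and (ii) do not require Assumption 1.

Put $w_n=ma_n$, so that $e^{-J}w_n/\sqrt2\le w_{n+1}\le e^{-J}w_n$. Define the independent binomial counts

$$N_n(y)=\#\{i:\theta_i=0,\ \Lambda_n^i>y\},\qquad S_n(y)=\#\{i:\theta_i=1,\ \Lambda_n^i\le y\}.$$

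We use repeatedly that a binomial variable $Z$ satisfies $E(1+Z)^{-1}\le1/EZ$.

Under Assumption 2, $A$ is the set of signals. So $U_n^c$ equals both the number of nulls in $D(\boldsymbol\Lambda_n-c\mathbf 1_A)$ and the number of signals outside it. This set either contains, or is contained in, the set of positive coordinates of $\boldsymbol\Lambda_n-c\mathbf 1_A$. Hence, for $c\ge0$,

$$N_n(0)\wedge S_n(c)\le U_n^c\le N_n(0)\vee S_n(c).\tag{9}$$

By Lemma 2, both counts have mean between $w_n/C$ and $Ce^cw_n$. Markov's inequality gives, for $u>0$,

$$P(U_n^c\ge u)\le Ce^cw_n/u,\qquad P(1+U_n^c\le u)\le Cu/w_n.\tag{10}$$

**Part (a).** For every integer $k\ge1$,

$$\sum_{n\ge1}P(k\le U_n^c<2k)\le C(1+c).$$

Indeed, by (10), the terms with $w_n>k$ and the terms with $w_n<ke^{-c}$ are dominated by geometric series with bounded sums. At most $1+c/J$ terms remain. Now (8) gives

$$EV\le C(1+c)\sum_{k=1,2,4,\dots}2ke^{-ck}\le4C(1+c)\sum_{j\ge1}e^{-cj}=\frac{4C(1+c)}{e^c-1}.$$

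The second inequality in (a) follows from $e^c-1\ge c(1+c)/2$.

**Part (b): the rule does not stop early.** A binomial $Z$ satisfies $Ee^{-cZ}\le\exp\{-(1-e^{-c})EZ\}$. By (7) with $\varphi=1$, (9) and $c\le c_0$,

$$P(G_n\ge c)\le Ee^{-cN_n(0)}+Ee^{-cS_n(c)}\le C/(cw_n).$$

Summing over the times up to $n$, we get

$$P(T_c\le n)\le C/(cw_n).\tag{11}$$

**The rule does not stop late.** Suppose $cw_n\le1$. Let $Y=\Lambda_n^{(K)}$ and $R\ge0$. We split the event $\{G_n<c\}$ according to the position of $Y$.

If $G_n<c$ and $Y>R+c$, then more than $K$ coordinates exceed $R$, so $N_n(R)\ge1+S_n(R)\ge1+S_n(0)$. By independence and Lemma 2, this has probability at most

$$EN_n(R)\cdot E\{1+S_n(0)\}^{-1}\le Ce^{-sR}.$$

Likewise, $Y\le-R$ implies $S_n(-R)\ge1+N_n(0)$, which has probability at most $Ce^{-(1-s)R}$.

For the remaining range, condition on $D=D(\boldsymbol\Lambda_n)$ and on the coordinates in $D$. The other coordinates are then independent, each with its original law conditioned to lie below $Y$. Let $F_{j,n}$ be the distribution function of $p_{j,n}$. On $\{-R<Y\le R+c\}$, a union bound and Lemma 2(iii) show that the conditional probability of $G_n<c$ is at most

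$$Cca_ne^R\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{i\notin D}\frac1{F_{\theta_i,n}(Y)}.$$

If $\hat F_{j,n}$ is the empirical distribution function of group $j$, then $\Sigma\le\sum_jm_j\sup(\hat F_{j,n}/F_{j,n})$. Daniels (1945) proved that an i.i.d. sample from a continuous $F$ satisfies $P\{\sup(\hat F/F)>t\}\le1/t$ for $t\ge1$. Hence $P(\Sigma>me^R)\le2e^{-R}$. Since $\Sigma$ is a function of the conditioning variables,

$$P(G_n<c)\le Ce^{-sR}+Ce^{-(1-s)R}+2e^{-R}+Ccw_ne^{2R}.$$

Choose $e^{-R}=(cw_n)^{1/3}$ and put $\kappa=\min(s,1-s)/3$. Then

$$P(T_c>n)\le C(cw_n)^\kappa.\tag{12}$$

**Conclusion.** Write $\nu=\nu(mc)$. We have $cw_n\le e^{-J(n-\nu)}$ for $n\ge\nu$, and $cw_n\ge e^{J(\nu-1-n)}$ for $n<\nu$. By (11) and (12),

$$E|T_c-\nu|=\sum_{n<\nu}P(T_c\le n)+\sum_{n\ge\nu}P(T_c>n)\le C .$$

For the lower bound on $EV$, use (12) to choose a constant $k$ such that $n=\nu+k$ satisfies $P(T_c>n)\le1/4$. If $\nu=1$, then $w_n\ge m/C$. Otherwise $w_n\ge w_{\nu-1}/C\ge1/(Cc)$.

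Since $V_j=U_j^0$, the second bound in (10) gives $P(1+\min_{j\le n}V_j\le u)\le Cu/w_n$. This is at most $1/4$ for $u=w_n/(4C)$. So $1+V>u$ with probability at least $1/2$, and $1+EV\ge C^{-1}\min(m,1/c)$. ∎

## Appendix D. Proof of Theorem 4

**Lemma 3.** If $Z$ is a sum of independent Bernoulli variables with variance $\sigma^2>0$, then for all $k$,
$$P(Z=k)\le1/\sigma,\qquad|P(Z=k)-P(Z=k-1)|\le1/\sigma^2.$$

The proof is in Appendix G.

Fix $n$. By the Glivenko–Cantelli theorem, $\Lambda_n^{(K)}$ and $\Lambda_n^{(K+1)}$ tend to $q_n$ in probability, and $V_n/m\to\epsilon_n$ in probability. The main step is to show that

$$P(G_n\ge c\mid\mathcal F_{n-1})\to e^{-x\lambda_n}\quad\text{in probability.}\tag{13}$$

Write $P'$ for probability given $\mathcal F_{n-1}$. Under $P'$, the $\Lambda_n^i$ are independent with densities $p_i(y)=p_{\theta_i,1}(y-\Lambda_{n-1}^i)\le M$ and distribution functions $F_i$. Let $I=[q_n-\delta,q_n+\delta]$ lie in the interior of the support of $h_n$. Define

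$$e_j(y)=F_j(y+c)-F_j(y)\le Mc,\qquad\Pi_i(y)=\prod_{j\ne i}\{1-e_j(y)\}.$$

Let $\psi_i(y,c)$ be the probability that independent Bernoulli variables with means $\{1-F_j(y+c)\}/\{1-e_j(y)\}$, $j\ne i$, sum to $K$. Decomposing by the stream of rank $K+1$ and its value gives

$$P'\big(G_n\ge c,\ \Lambda_n^{(K+1)}\in I\big)=\sum_i\int_Ip_i(y)\,\Pi_i(y)\,\psi_i(y,c)\,dy.\tag{14}$$

The same decomposition with $c=0$ gives

$$\sum_i\int_Ip_i(y)\,\psi_i(y,0)\,dy=P'\big(\Lambda_n^{(K+1)}\in I\big)=1-o_P(1).\tag{15}$$

*The factor $\Pi_i$.* We have $p_{j,1}=\int_0^M\mathbf 1\{p_{j,1}>t\}\,dt$, and each level set is an interval. The Glivenko–Cantelli theorem at time $n-1$ therefore shows that $m^{-1}\sum_ip_i\to h_n$ uniformly, in probability. Also $\log\Pi_i(y)=-\sum_je_j(y)+O(1/m)$. Hence

$$\max_i\sup_{y\in I}\big|\Pi_i(y)-e^{-xh_n(y)}\big|=o_P(1).\tag{16}$$

*The factor $\psi_i$.* Let $\sigma^2(y)=\sum_jF_j(y)\{1-F_j(y)\}$. By the law of large numbers, $\sigma^2(q_n)/m$ tends in probability to a constant $\omega$. We have $\omega>0$, because $q_n-\Lambda_{n-1}$ lies in the interior of the support of $\Lambda_1$ with positive probability. The function $\sigma^2/m$ is $M$-Lipschitz. So for $\delta\le\omega/(4M)$, with probability tending to one,

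$$\inf_{y\in I}\sigma^2(y)-Mmc-1\ge\omega m/2 .$$

The $j$th Bernoulli means in $\psi_i(y,c)$ and $\psi_i(y,0)$ differ by at most $e_j(y)\le Mc$. Change these means one at a time. At each step the sum of the other variables has variance at least $\omega m/2$, so Lemma 3 gives

$$|\psi_i(y,c)-\psi_i(y,0)|\le m\cdot Mc\cdot\frac{2}{\omega m}=\frac{2Mc}{\omega}.$$

Replacing $\psi_i(y,c)$ by $\psi_i(y,0)$ thus changes (14) by at most $4M^2mc\,\delta/\omega$. With (15) and (16), we obtain

$$\big|P'(G_n\ge c)-e^{-x\lambda_n}\big|\le\sup_{y\in I}\big|e^{-xh_n(y)}-e^{-x\lambda_n}\big|+\frac{4M^2x\delta}{\omega}+o_P(1).$$

Letting $\delta\to0$ proves (13).

By (13) and induction on $n$, $P(T_c>n)\to P(\tau_x>n)$. Lemma 1 gives a geometric tail bound that is uniform for large $m$, so $ET_c\to E\tau_x$. Since $T_c$ is tight, $V/m-\epsilon_{T_c}\to0$ in probability, and hence $EV/m\to E\epsilon_{\tau_x}$. The limits of FDR and FNR follow from $W=V+m_1-K$. For the two group model, condition on $\boldsymbol\theta$ and use the strong law and dominated convergence. ∎

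## Appendix E. Proof of Theorem 5

We use the notation of Appendix C. For $0<c\le d$, the rule stops at the first $n$ with $G_n>0$. If $N_n(0)=S_n(0)=0$, then $G_n>0$. So Lemma 2(i) gives $P(T_c>n)\le Cw_n$.

Conversely, $G_n>0$ implies that $N_n(y)=S_n(y)$ for some $y\in na+d\mathbb Z$. By Lemma 2, there is a constant $R$ such that for all $n$,

$$EN_n(R)\le\tfrac12ES_n(0),\qquad ES_n(-R)\le\tfrac12EN_n(0).$$

A solution $y\ge R$ forces $N_n(R)\ge S_n(0)$, and a solution $y\le-R$ forces $S_n(-R)\ge N_n(0)$. By Chebyshev's inequality, each of these events has probability at most $C/w_n$.

At most $2R/d+1$ lattice points remain. Consider one with $0\le y<R$, and let $p=P_1(\Lambda_n\le y)\ge a_n/C$. If $p=1$, then $S_n(y)=m_1$ and $N_n(y)=0$, so equality is impossible. Otherwise $1-p\ge1/C$, because Lemma 2(i) gives $p\le1/2$ for all but finitely many such pairs $(n,y)$.

In the latter case $S_n(y)$ has variance at least $w_n/C$ and is independent of $N_n(y)$. By Lemma 3, $P\{N_n(y)=S_n(y)\}\le Cw_n^{-1/2}$. For $-R<y<0$, exchange the roles of the two counts.

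Hence $P(G_n>0)\le Cw_n^{-1/2}$, and so $P(T_c\le n)\le Cw_n^{-1/2}$. Summing the two tail bounds as in Appendix C gives $E|T_c-\nu(m)|\le C$. The last assertion holds because $T_c$ is nondecreasing in $c$. ∎

## Appendix F. Proof of Corollary 2 and Theorem 6

**Proof of Corollary 2.** By Theorem 3(a), a large enough $C_0$ gives $EV=EW\le\eta m(\alpha\wedge\beta)$, which controls both error rates. Since $c\le C_0$, Theorem 3(b) gives $ET_c\le\nu\{C_0/(\alpha\wedge\beta)\}+C$.

A cutoff $y$ that satisfies (5) at time $n$ has

$$\pi_0P_0(\Lambda_n>y)+\pi_1P_1(\Lambda_n\le y)\le\alpha\vee\beta .$$

Whatever the sign of $y$, the left side is at least $a_n/C$ by Lemma 2(ii). So $n_0\ge\nu[1/\{C(\alpha\vee\beta)\}]$. Finally, $\nu(y')\le\nu(y)+1+J^{-1}\log(y'/y)$ for $y'\ge y$. ∎

**Proof of Theorem 6.** With $t=n\mu^2$, the variable $\Lambda_n$ is $N(-t/2,t)$ under $P_0$ and $N(t/2,t)$ under $P_1$. Hence $\epsilon_n=\epsilon(t)$ and $\lambda_n=\lambda(t)$, where

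$$\sqrt t=z_0+z_1,\qquad\lambda=\frac{\pi_0\phi(z_0)+\pi_1\phi(z_1)}{z_0+z_1},\qquad z_0=z\Big(\frac{\epsilon}{\pi_0}\Big),\quad z_1=z\Big(\frac{\epsilon+\pi_1-r}{\pi_1}\Big).$$

The function $\epsilon(t)$ decreases continuously and strictly from $r\pi_0$ to $(r-\pi_1)^+$, and $\epsilon(t_r)=\gamma_r$. As a function of $\epsilon$, the numerator of $\lambda$ has derivative $z_0+z_1>0$ and the denominator is decreasing. So $\lambda(t)$ is strictly decreasing in $t$.

Fix $t>0$ and put $x(t)=\log(\mu^{-2})/\lambda(t)$. The hazard of $\tau_{x(t)}$ at step $n$ is $(\mu^2)^{\lambda(n\mu^2)/\lambda(t)}$. For $0<t'<t<t''$, it follows that

$$P(\mu^2\tau_{x(t)}\le t')\le t'(\mu^2)^{\lambda(t')/\lambda(t)-1},\qquad E(\mu^2\tau_{x(t)}-t'')^+\le(\mu^2)^{1-\lambda(t'')/\lambda(t)} .$$

Both bounds vanish as $\mu\to0$. Therefore

$$\mu^2E\tau_{x(t)}\to t,\qquad E\epsilon_{\tau_{x(t)}}\to\epsilon(t).\tag{17}$$

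The limiting error rates in Theorem 4 are at most $\alpha$ and $\beta$ exactly when $E\epsilon_{\tau_x}\le\gamma_r$.

Let $t>t_r$ and let $\mu$ be small. By (17), this inequality is strict at $x=x(t)$. So $c=x(t)/m$ is valid for large $m$, and $\limsup_mASN_m\le E\tau_{x(t)}$.

Now let $t<t_r$ and let $\mu$ be small. Since $\tau_x$ is stochastically increasing in $x$, (17) gives $E\epsilon_{\tau_x}>\gamma_r$ for all $x\in[0,x(t)]$. Applying Theorem 4 along subsequences on which $mc$ converges shows that, for large $m$, no $c\le x(t)/m$ is valid. As $T_c$ is nondecreasing in $c$, we get $\liminf_mASN_m\ge E\tau_{x(t)}$. The first limit follows from (17) on letting $t\to t_r$.

For the second limit, index the cutoff in (5) by its rejection probability $r$. The posterior probability of a null decreases in $\Lambda_n^1$, so the first probability in (5) increases in $r$ and the second decreases. If both conditions hold at some $r$, then at least one holds at $r^*$. At $r^*$, each is equivalent to $\epsilon_n<\gamma_{r^*}$. Hence $n_0$ is the least integer exceeding $t_{r^*}/\mu^2$. ∎

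## Appendix G. Proof of Lemmas

**Proof of Lemma 1.** If $\mathbf Y$ has independent coordinates with densities $p_i$, then by (6),

$$P\{G(\mathbf Y)\ge c\}=\sum_B\int_{\Gamma_B}\prod_{i\in B}p_i(y_i+c)\prod_{i\notin B}p_i(y_i)\,dy\ \ge\ \prod_{i=1}^m\int\min\{p_i(y),p_i(y+c)\}\,dy .$$

If $p_i$ is log-concave and bounded by $M$, its level sets are intervals. The $i$th factor then equals $\int_0^M(|\{p_i>t\}|-c)^+dt\ge1-Mc$. Applying this conditionally on $\mathcal F_{n-1}$ gives the tail bound.

For general $c$, choose $k$ so that the support of $\Lambda_k$ is longer than $c$. The same inequality bounds $P(G_{n+k}\ge c\mid\mathcal F_n)$ below by a positive constant, so $ET_c<\infty$. ∎

**Proof of Lemma 2.** The function $s\mapsto E_0e^{s\Lambda_1}$ is continuous and strictly convex on $[0,1]$, and equals 1 at both ends. So it has an interior minimum $e^{-J}<1$.

Let $Q$ be the law of a stream with density $e^Jf_0^{1-s}f_1^s$. Under $Q$, $\Lambda_1$ has mean zero, positive variance and finite moments of all orders. On the first $n$ observations,

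$$dP_0=e^{-Jn-s\Lambda_n}\,dQ,\qquad dP_1=e^{-Jn+(1-s)\Lambda_n}\,dQ.\tag{18}$$

By the Berry–Esseen theorem, $Q(y\le\Lambda_n\le y+1)\le C/\sqrt n$ for all $y$. Summing (18) over unit intervals gives (i).

The same theorem provides a constant $R$ such that $Q(0<\Lambda_n\le R)$ and $Q(-R<\Lambda_n\le0)$ are at least $1/\sqrt n$ for all large $n$. This gives (ii) for large $n$. For the finitely many other $n$, both probabilities in (ii) are positive.

Under Assumption 1, the $Q$-density of $\Lambda_n$ is log-concave. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). With (18), this gives (iii). ∎

**Proof of Lemma 3.** Since $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$, we have $|Ee^{itZ}|\le e^{-2\sigma^2t^2/\pi^2}$ for $|t|\le\pi$. By Fourier inversion, the two quantities are at most

$$\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2t^2/\pi^2}dt=\frac{\sqrt{\pi/8}}{\sigma}\qquad\text{and}\qquad\frac1{2\pi}\int_{\mathbb R}|t|\,e^{-2\sigma^2t^2/\pi^2}dt=\frac{\pi}{4\sigma^2}.\qquad∎$$
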